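# A Short Proof of the Recall Theorem for Morphological Associative Memories

Claude

*Autonomous unpublished manuscript*

**Abstract**

A morphological associative memory stores finitely many pairs of real vectors in one matrix and retrieves them by taking maxima of sums. The main theorem of Ritter and Sussner's *An Introduction to Morphological Neural Networks* describes all inputs, distorted or not, for which the memory returns a given stored output. We prove this theorem by a single substitution, which turns its two conditions into the definition of a maximum. Both directions are obtained at once, and the other two theorems of that paper are special cases. We also give a short, self-contained proof of its assertion that morphological nets compute all Boolean functions, assuming that every neuron fires infinitely often.

## 1. Introduction

Morphological neural networks replace the sum of products at a neuron by a maximum or minimum of sums. They were studied by Davidson and Ritter [4], and their matrix calculus is the minimax algebra of Cuninghame-Green [3]. Ritter and Sussner [6] defined an associative memory of this kind and stated three theorems about it. The first characterizes perfect recall, and the second gives a sufficient condition for recall from a distorted input. The third characterizes recall from an arbitrary input. Since it contains the other two, we regard it as the main theorem.

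The proofs were deferred to a technical report [7], and a journal treatment was given by Ritter, Sussner, and Díaz-de-León [8]. Sussner and Valle [9] later analyzed the outputs and fixed points of these memories. A closely related line of work concerns max-plus linear systems. Vorobyev [11] and Zimmermann [12] described their solutions by set coverings; see [1, 2, 10] for accounts and extensions.

Our proof rests on one observation. The bounds in the main theorem contain a maximum over all stored pairs but one, together with an extra term. That extra term is exactly the one missing from the maximum. Once it is put back, the theorem reads as a definition.

The results proved here are due to Ritter and Sussner, and the algebra used is standard. The contribution is only a shorter route to an elementary theorem. We compare it with the earlier arguments at the end of Section 4, which can be read independently of Section 3.

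## 2. Computational Basis

We write $\vee$ for maximum and $\wedge$ for minimum. An empty maximum is $-\infty$, and $r+\infty=\infty$ for real $r$. The *max product* of a real $m\times n$ matrix $W$ and a vector $\mathbf{x}\in\mathbb{R}^n$ has the entries

$$(W\boxtimes\mathbf{x})_i=\bigvee_{j=1}^{n}(w_{ij}+x_j). \tag{1}$$

Vectors are compared entry by entry.

Let $c$ be real. The map $r\mapsto c-r$ reverses order and the map $r\mapsto c\vee r$ preserves it. Hence, for any nonempty finite family $(r_i)$,

$$\bigvee_i(c-r_i)=c-\bigwedge_i r_i,\qquad\quad c\vee\bigwedge_i r_i=\bigwedge_i(c\vee r_i). \tag{2}$$

No other lattice theory is needed.

## 3. Computing Capabilities of Morphological Nets

The nets of [6, Section 3] have symmetric weights $w_{ij}=w_{ji}\in\mathbb{R}\cup\{\infty\}$, where $\infty$ marks an absent connection. Neurons fire one at a time. When neuron $i$ fires, it computes

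$$\tau_i=\bigwedge_j(a_j+w_{ij}) \tag{3}$$

from the current states $a_j$. An input neuron then takes the state $\tau_i$. Any other neuron has a threshold $\theta_i$. It takes the state $1$ if $\tau_i<\theta_i$, takes the state $0$ if $\tau_i>\theta_i$, and keeps its state in case of a tie.

Each input bit is loaded into a pair of input neurons joined by weight $0$. All other neurons start in arbitrary binary states. We assume that every neuron fires infinitely often. This holds with probability one if, for example, the firing neuron is chosen uniformly and independently at each step.

**Proposition** ([6, Section 3]). *For every $F:\{0,1\}^p\to\{0,1\}^q$ there is such a net which, on each input $\mathbf{x}$, stabilizes with $F(\mathbf{x})$ on $q$ designated neurons.*

*Proof.* Above the input neurons we place three levels. A neuron on level $r$ has threshold $r+\frac12$ and is joined by weight $r$ to certain lower neurons, called its *sources*. There are no further connections.

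1. Level 1 has a neuron $u_j$ for each $j=1,\dots,p$. Its source is an input neuron holding $x_j$.
2. Level 2 has a neuron $v_{\mathbf{s}}$ for each $\mathbf{s}\in\{0,1\}^p$. Its $j$th source is that input neuron if $s_j=1$, and $u_j$ if $s_j=0$.
3. Level 3 has a neuron $o_l$ for each $l=1,\dots,q$. Its sources are the $v_{\mathbf{s}}$ with $F_l(\mathbf{s})=1$.

An input neuron never changes, since its partner contributes $x_j\le 1$ to (3) and every other term is at least $1$. Thus all states remain binary. On level $r$, every finite term of (3) is an integer at least $r$, and it equals $r$ exactly when it comes from a source in state $0$. A firing neuron therefore becomes $1$ if some source is $0$, and becomes $0$ otherwise.

The levels now settle in order. First $u_j$ settles at $1-x_j$. Then $v_{\mathbf{s}}$ settles at $0$ if $\mathbf{s}=\mathbf{x}$ and at $1$ otherwise. Finally $o_l$ settles at $F_l(\mathbf{x})$. ∎

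The paired inputs and the use of increasing weights to block feedback come from [6]. The three levels are the familiar NAND form of a truth table [5], so the net has exponential size. If a NAND circuit for $F$ is given, the same argument applies with the depth of a gate as its level. This recovers the simulation in [6], with one neuron per gate.

## 4. Recall in Morphological Associative Memories

Let $(\mathbf{x}^1,\mathbf{y}^1),\dots,(\mathbf{x}^k,\mathbf{y}^k)$ be any pairs with $\mathbf{x}^\xi\in\mathbb{R}^n$ and $\mathbf{y}^\xi\in\mathbb{R}^m$, where $k,m,n\ge1$. Their memory is the $m\times n$ matrix $W$ with entries

$$w_{ij}=\bigwedge_{\xi=1}^{k}\bigl(y_i^\xi-x_j^\xi\bigr). \tag{4}$$

Fix $\gamma\in\{1,\dots,k\}$. Which inputs does $W$ send to $\mathbf{y}^\gamma$? The answer in [6] involves the quantities

$$b_{ij}=\bigvee_{\xi\ne\gamma}\bigl(y_i^\gamma-y_i^\xi+x_j^\xi\bigr). \tag{5}$$

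**Theorem** ([6, Theorem 3]). *Let $\tilde{\mathbf{x}}\in\mathbb{R}^n$. Then $W\boxtimes\tilde{\mathbf{x}}=\mathbf{y}^\gamma$ if and only if both of the following hold:*

*(a) $\;\tilde x_j\le x_j^\gamma\vee\bigwedge_{i=1}^{m}b_{ij}$ for every column $j$;*

*(b) for every row $i$ there is a column $j$ with $\;\tilde x_j=x_j^\gamma\vee b_{ij}$.*

*Proof.* The term $\xi=\gamma$ omitted from (5) equals $x_j^\gamma$, so by (2) and (4),

$$x_j^\gamma\vee b_{ij}=\bigvee_{\xi=1}^{k}\Bigl(y_i^\gamma-\bigl(y_i^\xi-x_j^\xi\bigr)\Bigr)=y_i^\gamma-w_{ij}. \tag{6}$$

By (2) and (6), condition (a) says that $w_{ij}+\tilde x_j\le y_i^\gamma$ for all $i$ and $j$, and condition (b) says that for each $i$ equality holds for some $j$. Together, these are the definition of $\bigvee_j(w_{ij}+\tilde x_j)=y_i^\gamma$ for all $i$. ∎

The proof does not assume that $W$ recalls any stored pair correctly. It includes the case $k=1$, where $b_{ij}=-\infty$. It also shows that (a) alone is equivalent to $W\boxtimes\tilde{\mathbf{x}}\le\mathbf{y}^\gamma$, which is Equation 44 of [6]. In [6] the minimum in (a) is printed with upper limit $n$. This is a misprint for $m$, since $i$ indexes the entries of $\mathbf{y}^\gamma$.

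The other recall theorems of [6] follow by specializing $\tilde{\mathbf{x}}$. As in that paper, a set $J$ of columns has *property $P(\gamma)$* if for every row $i$ there is a $j\in J$ with $w_{ij}=y_i^\gamma-x_j^\gamma$. By (6), this equation is the same as

$$x_j^\gamma=x_j^\gamma\vee b_{ij}. \tag{7}$$

**Corollary 1** ([6, Theorem 1 and Corollary 1]). *The equation $W\boxtimes\mathbf{x}^\gamma=\mathbf{y}^\gamma$ holds if and only if $\{1,\dots,n\}$, or equivalently some subset of it, has property $P(\gamma)$. Thus $W$ recalls all $k$ pairs perfectly if and only if this condition holds for every $\gamma$.*

*Proof.* For $\tilde{\mathbf{x}}=\mathbf{x}^\gamma$, condition (a) is automatic, and (b) asks that each row have a column satisfying (7). ∎

**Corollary 2** ([6, Theorem 2]). *Suppose that $J$ has property $P(\gamma)$, that $\tilde x_j=x_j^\gamma$ for $j\in J$, and that the inequality in (a) holds for $j\notin J$. Then $W\boxtimes\tilde{\mathbf{x}}=\mathbf{y}^\gamma$.*

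*Proof.* The inequality in (a) is automatic for $j\in J$, and (7) supplies the columns required in (b). ∎

**Example.** Take the memory of [6, Example 1] with $\gamma=2$, so that $\mathbf{x}^2=(0,-2,-4)'$ and $\mathbf{y}^2=(-1,-1,0)'$. Then

$$W=\begin{pmatrix}-1&0&0\\-2&1&-2\\0&0&0\end{pmatrix},\qquad \bigl(y_i^2-w_{ij}\bigr)=\begin{pmatrix}0&-1&-1\\1&-2&1\\0&0&0\end{pmatrix}.$$

Condition (a) bounds $\tilde{\mathbf{x}}$ by the column minima $(0,-2,-1)'$ of the second matrix. Under this bound, (b) forces $\tilde x_2=-2$ in row 2 and $\tilde x_1=0$ in row 3, after which row 1 is satisfied. The inputs that recall $\mathbf{y}^2$ are therefore exactly the vectors $(0,-2,s)'$ with $s\le-1$.

We close by comparing this proof with the two earlier routes known to us.

The closest is the proof in [8], which we describe from memory; we have not seen the report [7]. It proceeds in four steps:

1. Recall implies (a), by a chain of inequalities.
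2. Recall implies (b), by contradiction.
3. Condition (a) implies $W\boxtimes\tilde{\mathbf{x}}\le\mathbf{y}^\gamma$, by reversing the chain.
4. Condition (b) implies the opposite inequality, by a further computation.

Perfect recall receives a separate proof. The rearrangement in (6) already occurs inside those computations, and we do not claim it as new. Performing it once, before any inequality is considered, removes the split into directions, the argument by contradiction, and the separate treatment of perfect recall.

The other route uses the covering criterion [2, 11, 12] for a real system $A\boxtimes\mathbf{x}=\mathbf{y}$. One forms the principal solution $\bar x_j=\bigwedge_i(y_i-a_{ij})$ and the sets $I_j$ of rows at which these minima are attained. The criterion states that $\mathbf{x}$ is a solution if and only if $\mathbf{x}\le\bar{\mathbf{x}}$ and the sets $I_j$ with $x_j=\bar x_j$ cover all rows. It too comes from viewing a maximum as an attained upper bound. To reach the theorem this way, one must prove the criterion, still establish (6), and then translate the covering condition into (b). The proof above keeps only the middle step, since (a) and (b) already describe an attained upper bound in each row.
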